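# The Exact Price of Tractability in Distributionally Robust Optimization with Order Cone Constraints on Product Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how far the tractability of distributionally robust optimization with order cone constraints extends to high dimension. We split each of the $d$ coordinates of the unit cube into $m$ equal intervals and impose a polyhedral cone on the cell probabilities along each coordinate. A budget limits the 1-norm transport distance from these probabilities to the cell frequencies of $N$ samples, and the objective is additively separable. The known exact reformulation has size at least $m^d$. We give a linear program with $dm^2$ variables whose value lies between the exact value and the exact value at a budget enlarged by $\Delta=\sigma\sqrt{2d\ln N}+\frac13\ln N$. Here $\sigma^2$ is the largest variance of an extreme distribution of the cone. This enlargement is optimal, constant included: for every $m\ge3$ and every rational cone with $\sigma>0$, imposed on all but a vanishing fraction of the coordinates, achieving $\theta\Delta$ is NP-hard for each fixed $\theta<1$. Under monotonicity, hardness holds for the multi-item newsvendor problem with fixed order quantities. Finally, with a total variation budget and a piecewise affine objective, the worst-case expectation under monotonicity is NP-hard to approximate within a factor $d^{1-\eta}$, for any fixed $\eta\in(0,1)$.

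## 1 Introduction

*Distributionally robust optimization* (DRO) evaluates a decision by its largest expected cost over an *ambiguity set* of distributions. Knowledge about the shape of the true distribution can make this set smaller, but is useful only if the resulting problem can be solved. Earlier work on shape information falls into three groups:

1. *Shape and moments.* Unimodality can be combined with moment information through conic programming [10]. The multi-item newsvendor problem with multimodality and moment information is NP-hard [8].
2. *Shape in low dimension.* Lam, Liu and Zhang [9] study DRO over *orthounimodal* densities, which decrease in every coordinate, and obtain a finite reduction in two dimensions. Shape constraints are combined with the Wasserstein metric in one dimension in [11, 12].
3. *Shape through partitions.* Esteban-Pérez and Morales [4] divide the support into cells and constrain the cell probabilities by an order cone. They obtain a finite convex program in any dimension, extending that of Mohajerin Esfahani and Kuhn [13].

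The program in [4] grows with the number of cells. Its twenty-item newsvendor experiment uses four cells. Suppose, however, that an expert states that for each item high demand is less likely than low demand, whatever the other demands are. This is an order cone constraint on a product partition, with $m^d$ cells for $d$ items and $m$ demand levels. Without the cone, a separable objective lets the Wasserstein problem split by item [13, Theorem 6.1]. We ask how much of that tractability survives the cone.

We measure an approximation by the additional transport budget that it costs. Our contributions are the following:

1. For separable objectives and a transport budget on the cell probabilities, we give a linear program with $dm^2$ variables that costs an additional budget of at most $\Delta=\sigma\sqrt{2d\ln N}+\frac13\ln N$ (Theorem 1). It locates the smallest feasible budget to within $\Delta$ and, for fixed $m$, leads to a polynomial-time approximation scheme.
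2. Unless P = NP, no polynomial-time method replaces $\Delta$ by $\theta\Delta$ with $\theta<1$ (Theorem 2). This holds for every rational cone with $m\ge3$ and $\sigma>0$, if a vanishing fraction of the items may be left unconstrained. When $\sigma=0$, our program is exact.
3. For the newsvendor problem with unit costs and fixed orders, over the orthounimodal densities in an ordinary Wasserstein ball, the threshold has leading term $\sqrt{(d\ln N)/6}$ (Corollary 3).
4. For the model of [4] with its original nominal distribution and a total variation budget, monotonicity makes piecewise affine objectives NP-hard to approximate within $d^{1-\eta}$ (Theorem 3).

The closest hardness result that we know is that of Taşkesen et al. [14]. They prove that transport from a given product distribution to two points is #P-hard at exponentially small error, and can be approximated in pseudo-polynomial time. Here the distribution is itself optimized, hardness holds at an error that grows with $d$, and an algorithm matches that error.

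Section 2 presents the model and the linear program. Section 3 proves the matching lower bound. Section 4 treats densities and total variation budgets, and Section 5 concludes.

**Notation.** We write $\mathcal W$ for the Wasserstein metric of order 1 with cost $\|\cdot\|_1$, $\delta_z$ for a Dirac distribution, and $\mathcal C^*$ for a dual cone. Functions and distributions on a finite set are identified with vectors, so $\langle\nu,g\rangle$ is an expectation. A maximum over the empty set is $-\infty$. Coordinates are also called *items*.

## 2 Distributionally robust optimization model on a product partition

### 2.1 Formulation of the model

Divide $[0,1]$ into $m\ge2$ equal intervals with midpoints $Z=\{z_1<\dots<z_m\}$. Their products partition $[0,1]^d$ into cells, which we identify with their midpoints in $Z^d$. Let $\hat y_1,\dots,\hat y_N\in Z^d$ be the cells of the samples. We write $u$ for the uniform distribution on $Z$, and $c_y(z)=|z-y|$.

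For each item $l$, let $\mathcal C_l\subseteq\mathbb R^Z$ be a polyhedral cone whose set $\Theta_l$ of probability vectors is nonempty. An *$l$-line* of $p\in\mathbb R^{Z^d}$ is a vector in $\mathbb R^Z$ obtained by fixing all coordinates other than $l$. Define
$$\Theta=\{p\text{ a distribution on }Z^d:\ \text{every $l$-line of $p$ lies in }\mathcal C_l,\ l=1,\dots,d\}.$$
The set $\Theta$ is convex and contains all products of elements of $\Theta_1,\dots,\Theta_d$. Sums of $l$-lines lie in $\mathcal C_l$. Hence marginals of $p\in\Theta$ satisfy the corresponding constraints, and the conditional law of item $l$ given any other items lies in $\Theta_l$.

In the framework of [4], the cell probabilities satisfy $p\in\Theta$ and $\tilde c(p,\hat p)\le\rho$, for a convex cost $\tilde c$. A second budget $\varepsilon$ limits transport inside the cells. Each empty cell receives an artificial sample at a maximizer of the objective $f(x,\xi)$ on that cell.

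**Assumption 1.** The objective is $f(x,\xi)=\sum_l f_l(x,\xi_l)$, with each $f_l(x,\cdot)$ bounded. Moreover, $\tilde c=\mathcal W$, $\hat p=\frac1N\sum_j\delta_{\hat y_j}$, and $\varepsilon\ge d/m$ with 1-norm cost inside the cells.

The one departure from the framework of [4] is that artificial samples get no nominal mass. Otherwise they would carry almost all of it when $m^d\gg N$. We restore their mass in Section 4.2.

Since a cell has diameter $d/m$, the budget $\varepsilon$ is inactive. Fix a decision $x$, let $F_l(z)$ be the supremum of $f_l(x,\cdot)$ on the interval with midpoint $z$, and put $F(y)=\sum_lF_l(y_l)$. The worst-case expectation is
$$\text{(P)}\qquad V(\rho)=\max\{\langle p,F\rangle:\ p\in\Theta,\ \mathcal W(p,\hat p)\le\rho\}.$$
Call a random pair $(Y,J)$ *admissible* if the law of $Y$ is in $\Theta$ and $J$ is uniform on $\{1,\dots,N\}$. Then (P) maximizes $\mathbb EF(Y)$ over admissible pairs with $\mathbb E\|Y-\hat y_J\|_1\le\rho$.

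The input consists of the sample, the tables $F_l$, inequalities for the cones $\mathcal C_l$, and $\rho$, all rational. We call $A$ a *safe value with inflation $t$* if
$$V(\rho)\le A\le V(\rho+t).$$
Such a value keeps any out-of-sample guarantee of $V(\rho)$, and is no more conservative than enlarging the budget by $t$.

### 2.2 The variance of an order cone

Our results depend on a cone through one number,
$$\sigma_l^2=\sigma^2(\mathcal C_l)=\max\{\operatorname{Var}(\nu):\ \nu\text{ is an extreme point of }\Theta_l\}\le\tfrac14 .$$
It vanishes exactly when $\Theta_l$ is a face of the simplex, that is, when the cone restricts at most the support. Three cones from [4] are:

- *Simple order:* $\nu(z_1)\ge\dots\ge\nu(z_m)$.
- *Umbrella order:* $\nu$ increases up to a given mode and then decreases.
- *Tree order:* $\nu(z)\ge\nu(z_m)$ for all $z$.

In the first two cases, decomposing $\nu$ by its superlevel sets shows that the extreme points are uniform on intervals. In the third, they are Dirac distributions or $u$. In each case $u$ is extreme, because it is the only distribution at which all the order constraints are tight. Thus $\sigma^2=(1-m^{-2})/12$ for all three. We set
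$$\Delta=\sqrt{2\Big(\sum_{l=1}^d\sigma_l^2\Big)\ln N}+\frac{\ln N}{3}.$$

### 2.3 A tractable safe approximation

Let $w_{l,y}$ be the fraction of samples with $\hat y_{jl}=y$. Consider the decoupled linear program
$$\text{(PD)}\qquad D(\rho)=\max\Big\{\sum_{l,y}w_{l,y}\langle\nu_{l,y},F_l\rangle:\ \sum_{l,y}w_{l,y}\langle\nu_{l,y},c_y\rangle\le\rho,\ \ \nu_{l,y}\in\Theta_l\Big\},$$
where $l\le d$ and $y\in Z$. It has $dm^2$ variables. It requires the mass leaving *each* observed value to satisfy the cone, which is stronger than constraining the marginals.

**Theorem 1 (Decoupling).** *Under Assumption 1, for every sample and every $\rho\ge0$,*
$$D(\rho)\le V(\rho)\le D(\rho+\Delta).$$
*Hence, for any $t\ge\Delta$, $D(\rho+t)$ is a safe value with inflation $t$. If all $\sigma_l$ vanish, then $V=D$.*

*Proof.* Given a feasible point of (PD), draw $J$ uniformly and then draw the $Y_l$ independently with laws $\nu_{l,\hat y_{Jl}}$. This pair is admissible and has the same objective and transport cost. Thus $D\le V$.

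For the second inequality we use the following lemma. It combines three standard ideas: mixture representations of shape classes [3], decoupling through conditional laws [2], and the Bernstein–Freedman maximal bound [1, 6].

**Lemma 1.** *Let $(Y,J)$ be admissible. It can be realized together with random extreme points $\nu_l$ of $\Theta_l$ such that $Y_l$ has conditional law $\nu_l$ given the history*
$$\mathcal F_l=(\nu_1,Y_1,\dots,\nu_{l-1},Y_{l-1},\nu_l).$$
*For a set $L$ of consecutive items, put $M_0^L=0$ and*
$$M_j^L=\sum_{l\in L}\big(\langle\nu_l,c_{\hat y_{jl}}\rangle-|Y_l-\hat y_{jl}|\big),\qquad 1\le j\le N.$$
*If $S\subseteq\{0,\dots,N\}$ is nonempty, is determined by $\mathcal F_{\min L}$, and has at most $s$ elements, then*
$$\mathbb E\max_{j\in S}M_j^L\le\sqrt{2v_L\ln s}+\tfrac13\ln s,\qquad v_L=\sum_{l\in L}\sigma_l^2. \tag{1}$$

*Proof of Lemma 1.* For each possible value of $(Y_1,\dots,Y_{l-1})$, write the conditional law of $Y_l$ as a convex combination of extreme points of $\Theta_l$. Successively, draw $\nu_l$ with these weights and draw $Y_l$ from $\nu_l$. This reproduces the law of $Y$. Finally, draw $J$ from its conditional law given $Y$.

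Given $\mathcal F_l$, the $l$-th summand of $M_j^L$ has mean zero and absolute value at most 1. Its variance is at most $\sigma_l^2$, since a 1-Lipschitz map does not increase variance. For $0<t<3$, its conditional moment generating function is therefore at most
$$\exp\big(\sigma_l^2(e^t-1-t)\big)\le\exp\Big(\frac{\sigma_l^2t^2}{2(1-t/3)}\Big).$$
Successive conditioning and Jensen's inequality give
$$\mathbb E\max_{j\in S}M_j^L\le\frac1t\ln\mathbb E\sum_{j\in S}e^{tM_j^L}\le\frac{\ln s}{t}+\frac{v_Lt}{2(1-t/3)}.$$
With $r=1/t-1/3$, the right side is $r\ln s+v_L/(2r)+\frac13\ln s$. Taking the infimum over $r>0$ proves (1). ∎

Now take an admissible pair with transport cost at most $\rho$, and apply the lemma with $L=\{1,\dots,d\}$. Set
$$\nu_{l,y}=\mathbb E[\nu_l\mid \hat y_{Jl}=y]\in\Theta_l,$$
choosing any element of $\Theta_l$ when $w_{l,y}=0$. The objective of (PD) at this point is $\sum_l\mathbb E\langle\nu_l,F_l\rangle=\mathbb EF(Y)$. Its cost is
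$$\sum_l\mathbb E\langle\nu_l,c_{\hat y_{Jl}}\rangle=\mathbb E\|Y-\hat y_J\|_1+\mathbb EM_J^L\le\rho+\mathbb E\max_{1\le j\le N}M_j^L\le\rho+\Delta .$$
If all $\sigma_l$ vanish, every $M_j^L$ is zero and the cost is at most $\rho$. ∎

**Corollary 1 (Smallest feasible budget).** *Let $\bar\rho=\sum_{l,y}w_{l,y}\min_{\nu\in\Theta_l}\langle\nu,c_y\rangle$. The smallest budget for which (P) is feasible lies in $[\bar\rho-\Delta,\bar\rho]$.*

*Proof.* Problem (PD) is feasible exactly when $\rho\ge\bar\rho$. Apply Theorem 1. ∎

**Corollary 2 (Approximation scheme).** *Under Assumption 1, for rational $\tau\in(0,1]$, a safe value with inflation $\tau d$ can be computed in time polynomial in the input length and in $N^{\tau^{-2}\ln m}$.*

*Proof.* If $d\ge2\tau^{-2}\ln N$, then $\Delta\le\tau d/2+\tau^2d/6\le\tau d$, so we return $D(\rho+\tau d)$. Otherwise $m^d\le N^{2\tau^{-2}\ln m}$, and we solve (P) as a linear program in the $Nm^d$ probabilities of $(Y,J)$. ∎

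**Remarks.** By linear programming duality,
$$D(\rho)=\inf_{\lambda\ge0,\ s,\ \tilde p_{l,y}\in\mathcal C_l^*}\Big\{\lambda\rho+\sum_{l,y}w_{l,y}s_{l,y}:\ s_{l,y}\ge F_l(z)-\lambda|z-y|+\tilde p_{l,y}(z)\ \ \forall l,y,z\Big\}.$$
If the $f_l$ are convex in $x$, minimizing also over a convex set of decisions is a single convex program.

Corollary 1 quantifies the warning in [4] that small budgets may leave the ambiguity set empty. For the simple order, checking the extreme points gives $\min_\nu\langle\nu,c_y\rangle\ge(y-z_1)/4$. Thus uniformly distributed data, for which the order information is correct, have $\mathbb E\bar\rho\ge d/16$. When $\ln N=o(d)$, the inflation $\Delta=o(d)$ is therefore small compared with the expected budget needed for feasibility.

## 3 On the optimality of the budget inflation

We use two published results.

**Fact 1** (Feige and Kilian [5], derandomized by Zuckerman [15]). *For each $\delta\in(0,1/2)$, it is NP-hard to distinguish $n$-node graphs that can be properly colored with at most $n^\delta$ colors from those whose independent sets all have at most $n^\delta$ nodes.*

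This is the gap established in the proof of [15, Theorem 1.2]. Passing from fractional to ordinary colorings costs a logarithmic factor, which is absorbed in $\delta$.

**Fact 2** (Goldstein [7, Theorem 1.1]). *Let $T$ be a sum of $k$ independent copies of a centered variable with variance $\sigma^2>0$ and third absolute moment $\beta$. Then $T$ can be coupled with a standard normal $\gamma$ so that $\mathbb E|T-\sigma\sqrt k\,\gamma|\le\beta/\sigma^2$.*

For summands bounded by 1 in absolute value, this bound is at most 1.

**Theorem 2 (Matching lower bound).** *Fix $m\ge3$, a rational polyhedral cone $\mathcal C$ with $\sigma=\sigma(\mathcal C)>0$, a number $\eta\in(0,1/2)$, and an integer $\kappa\ge1$. Consider instances of (P) with $N\ge d^\kappa$ and $D(\rho)>-\infty$, in which $d-o(d)$ items carry the cone $\mathcal C$ and the rest are unconstrained. It is NP-hard to distinguish between*

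*(a) $V(\rho)\ge D(\rho)+(1-\eta)\Delta$, and*

*(b) $V(\rho+t)\le D(\rho)+t+\eta\Delta$ for all $t\ge0$.*

*Consequently, for every fixed $\theta\in[0,1)$, computing a safe value with inflation $\theta\Delta$ is NP-hard.*

*If $\mathcal C$ contains $\delta_{z_1}$ and $u$, all items may be required to carry $\mathcal C$. For the simple order, the objective may also be required to be the newsvendor cost $\|\xi-x\|_1$ with $x$ fixed, and $m$ may be either fixed or equal to $d$.*

The reduction uses one sample per node. Problem (P) gains over (PD) by assigning each outcome to the sample that its random fluctuations favor. A choice among $s$ samples is worth about $\sigma\sqrt{2d\ln s}$. The edges will restrict the useful choices to an independent set.

*Proof.* Choose $\delta\in(0,1/2)$ with $\sqrt\delta<\eta$ and $\sqrt{1-2\delta}>1-\eta$. Take a graph from Fact 1 with nodes $1,\dots,n$, where we may assume that $n$ is large. We first use $N=n$ and arrange $N\ge d^\kappa$ in Step 4. Write
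$$g_{jl}=F_l-c_{\hat y_{jl}},\qquad g^*_{jl}=\max_{\nu\in\Theta_l}\langle\nu,g_{jl}\rangle,\qquad G=\frac1n\sum_{j,l}g^*_{jl}.$$

*Step 1: the instance.* Let $h$ be a power of two with $n\le h<2n$. Let $H\in\{\pm1\}^{h\times h}$ be the Sylvester–Hadamard matrix, whose rows are orthogonal. There are three kinds of items, placed in the order below. The first two kinds are unconstrained, or carry $\mathcal C$ if it contains $\delta_{z_1}$ and $u$.

- *Conflict items.* Put $a=z_{\lfloor m/2\rfloor+1}$. For each edge $\{j,k\}$ with $j<k$, create $h^5$ items with $F_l=c_a$, $\hat y_{jl}=z_1$ and $\hat y_{kl}=z_m$. Every other node $i$ has $\hat y_{il}=a$, so $g_{il}=0$. There are at most $h^7$ such items.
- *Slack items.* Create $6h^7$ items with $F_l=c_{z_1}$ and $\hat y_{jl}=z_1$ for all $j$. Here $g_{jl}=0$.
- *Noise items.* Create $h$ blocks of $h^7$ items with cone $\mathcal C$. In block $b$, set $\hat y_{jl}=z_m$ if $H_{jb}=1$ and $\hat y_{jl}=z_1$ otherwise. Let $\nu^*$ be an extreme point of variance $\sigma^2$. Take $F_l=\phi$, where $\nu^*$ maximizes both $\langle\nu,\phi-c_{z_1}\rangle$ and $\langle\nu,\phi-c_{z_m}\rangle$ on $\Theta_l$.

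A large multiple of a rational linear function exposing $\nu^*$ serves as $\phi$. For the simple order, we take $\nu^*=u$ and $\phi=c_{z_1}$. The two functions to be maximized are then $0$ and $2z-1$, and $u$ has the largest mean in $\Theta_l$. In this case every table has the form $c_{x_l}$. The table of the newsvendor cost $|\xi_l-x_l|$ is $c_{x_l}+1/(2m)$, and the added constants shift $V$ and $D$ equally.

We have
$$d=h^8+O(h^7),\qquad \Delta=(1+o(1))\,\sigma h^4\sqrt{2\ln n}. \tag{2}$$
Set
$$\rho=\rho_0+h^7,\qquad \rho_0=\frac1n\sum_j\sum_{l\text{ noise}}\langle\nu^*,c_{\hat y_{jl}}\rangle .$$
Since $\langle u,c_{z_1}\rangle=(m-1)/(2m)\ge1/3$, a mixture of $\delta_{z_1}$ and $u$ on the slack items can produce any total transport cost in $[0,2h^7]$.

In (PD), objective minus cost is at most $G$. Equality holds if each $\nu_{l,y}$ with $w_{l,y}>0$ maximizes $\langle\nu,F_l-c_y\rangle$. Make such a choice, using $\nu^*$ on the noise items. The conflict items cost between $0$ and $h^7$, so the slack items can bring the total cost to exactly $\rho$. Hence
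$$D(\rho)=\rho+G. \tag{3}$$

*Step 2: few colors imply (a).* Draw a color class $S$ with probability $|S|/n$. Given $S$, draw the items of $Y$ independently, as follows.

- Noise items have law $\nu^*$.
- Slack items have a common mixture of $\delta_{z_1}$ and $u$, to be chosen below.
- For a conflict item, $S$ contains at most one endpoint $j$ of its edge. Use a maximizer of $\langle\nu,g_{jl}\rangle$ over $\Theta_l$, or any law in $\Theta_l$ if there is no such endpoint.

The law of $Y$ is a mixture of products and lies in $\Theta$. For every item $l$, the chosen law attains $g^*_{jl}$ simultaneously for all $j\in S$.

Let $T_b$ be the centered sum of the items in noise block $b$. Apply Fact 2 to each block separately to obtain independent standard normals $\gamma_b$ with $\mathbb E|T_b-\sigma h^{7/2}\gamma_b|\le1$. The noise items and the $\gamma_b$ are jointly independent of $S$ and the other items. By orthogonality, the variables
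$$\zeta_j=h^{-1/2}\sum_bH_{jb}\gamma_b$$
are independent standard normals. Let $J$ maximize $\zeta_j$ over $j\in S$. Given $S$, it is uniform on $S$ and independent of the conflict and slack items. Thus $(Y,J)$ is admissible.

In block $b$, the cost $|Y_l-\hat y_{jl}|$ is a constant minus $H_{jb}Y_l$. Therefore, with $\Gamma=\mathbb E\sum_bH_{Jb}T_b$, the noise items have expected cost $\rho_0-\Gamma$, and
$$\mathbb EF(Y)-\mathbb E\|Y-\hat y_J\|_1=G+\Gamma. \tag{4}$$

Classes with fewer than $n^{1-2\delta}$ nodes have total probability at most $n^{-\delta}$. The expected maximum of $s$ independent standard normals is nonnegative and equals $(1+o(1))\sqrt{2\ln s}$. By (2),
$$\Gamma\ge\sigma h^4\,\mathbb E\max_{j\in S}\zeta_j-h\ge\big(\sqrt{1-2\delta}-o(1)\big)\Delta\ge(1-\eta)\Delta .$$
Lemma 1, applied to the noise items, gives $\Gamma\le\Delta\le h^7$.

If the conflict items cost $K\in[0,h^7]$, choose the slack cost to be $h^7+\Gamma-K\in[0,2h^7]$. This does not affect $\Gamma$ and makes the total cost $\rho$. Equations (3) and (4) now give (a).

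*Step 3: small independent sets imply (b).* Consider a conflict item of the edge $\{j,k\}$, $j<k$. Since $a\ge1/2$, the function
$$g_{jl}(z)+g_{kl}(z)=2|z-a|-(z_m-z_1)$$
is largest at $z_1$. Also $g_{kl}(z)=g_{kl}(z_1)+2(z-a)^+$. There are $q=\lceil m/2\rceil-1\ge m/4$ midpoints above $a$, so
$$\langle u,g_{kl}\rangle-g_{kl}(z_1)=\frac{q(q+1)}{m^2}\ge\frac18 .$$
Because $g^*_{jl}\ge g_{jl}(z_1)$ and $g^*_{kl}\ge\langle u,g_{kl}\rangle$, every $\nu\in\Theta_l$ satisfies
$$\big(g^*_{jl}-\langle\nu,g_{jl}\rangle\big)+\big(g^*_{kl}-\langle\nu,g_{kl}\rangle\big)\ge\tfrac18. \tag{5}$$

Take any admissible pair and apply Lemma 1. Let $M_j$ be the sum in that lemma over the noise items, and $M'_j$ the sum over the other items. Define
$$R_j=\sum_{l\text{ conflict}}\big(g^*_{jl}-\langle\nu_l,g_{jl}\rangle\big)\ge0 .$$
As in the proof of Theorem 1,
$$\mathbb EF(Y)-\mathbb E\|Y-\hat y_J\|_1=\mathbb E\Big[\sum_l\langle\nu_l,g_{Jl}\rangle+M'_J+M_J\Big]\le G+\mathbb E\max_jM'_j+\mathbb E\max_j(M_j-R_j).$$
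By (1), $\mathbb E\max_jM'_j=O(h^{7/2}\sqrt{\ln n})=o(\Delta)$.

Let $B=h^5/16$ and $S=\{j:R_j<B\}$. By (5), $R_j+R_k\ge2B$ on each edge. Thus $S$ is an independent set, and $|S|\le n^\delta$. Moreover, $S$ is determined before the first noise item. Considering $j\in S$ and $j\notin S$ separately gives
$$\max_j(M_j-R_j)\le\max_{j\in S\cup\{0\}}M_j+\sum_{j=1}^n(M_j-B)^+ .$$
By (1) and (2), the first term has expectation at most $(\sqrt\delta+o(1))\Delta$. For the second, we use $(M_j-B)^+\le M_j^2/(4B)$ and $\mathbb EM_j^2\le h^8/4$. Its expectation is at most $nh^3\le h^4=o(\Delta)$. Hence, for large $n$, every admissible pair satisfies
$$\mathbb EF(Y)-\mathbb E\|Y-\hat y_J\|_1\le G+\eta\Delta. \tag{6}$$
Together with (3), this gives (b).

*Step 4: many samples.* Take $r=9\kappa$ copies of all the items and the budget $r\rho$. As samples, use all $N=n^r$ concatenations of $r$ original samples. The new dimension is $O(n^8)$, so $N$ exceeds its $\kappa$-th power for large $n$.

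Both $\sum_l\sigma_l^2$ and $\ln N$ are multiplied by $r$, and hence so is $\Delta$. The argument for (3) gives the decoupled value $r(\rho+G)$. Independent copies of the pair in Step 2 give (a). Any admissible pair for the new instance restricts to an admissible pair on each copy, so summing (6) gives (b).

The construction takes polynomial time. For the simple order, $\sigma^2\ge2/27$ and all the estimates are uniform in $m\ge3$. The dimension does not depend on $m$, so we may also take $m=d$.

Finally, given $\theta<1$, choose $\eta<(1-\theta)/2$. A safe value with inflation $\theta\Delta$ is at least $D(\rho)+(1-\eta)\Delta$ in case (a), and at most $D(\rho)+(\theta+\eta)\Delta$ in case (b). It therefore distinguishes the two cases. ∎

**Remarks.** Problem (PD) uses only the one-dimensional histograms of the sample. Unless P = NP, no polynomial-time method improves its worst-case inflation by a constant factor, however it uses the joint sample. Under the same hypothesis, the running time in Corollary 2 cannot be made polynomial in $1/\tau$. Applying Step 2 to an edgeless graph shows, without any complexity assumption, that the constant in Theorem 1 is sharp.

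## 4 Two further settings

### 4.1 The multi-item newsvendor problem with a decreasing density

Fix order quantities $x\in[0,1]^d$ and unit holding and backorder costs. Let $\hat Q$ be the empirical distribution of $N$ rational points in $[0,1]^d$. Define $V^c(\rho)$ as the supremum of $\mathbb E_Q\|\xi-x\|_1$ over all $Q$ with $\mathcal W(Q,\hat Q)\le\rho$ that have a density on $[0,1]^d$ nonincreasing in each coordinate. Put
$$\Delta^c=\sqrt{\frac{d\ln N}{6}}+\frac{\ln N}{3}.$$

**Corollary 3.** *The task of finding $A$ with*
$$V^c(\rho)\le A\le V^c(\rho+\theta\Delta^c+3)+1$$
*is solvable in polynomial time for $\theta=1$ and is NP-hard for each fixed $\theta\in[0,1)$.*

*Proof.* Use the simple order with $m=\max\{d,3\}$. Cells have diameter at most 1, and moving mass to their midpoints costs at most $1/2$. A nonincreasing density has cell probabilities in $\Theta$. Conversely, spreading $p\in\Theta$ uniformly in each cell gives a nonincreasing density. Therefore
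$$V^c(\rho)\le V(\rho+1),\qquad V(\rho)\le V^c(\rho+1)+1 .$$
Since $\Delta\le\Delta^c$, Theorem 1 shows that $A=D(\rho+1+t)$ works for $\theta=1$, with any rational $t\in[\Delta,\Delta+1]$.

For hardness, take the instances of Theorem 2 with $m=d$ and $\eta<(1-\theta)/2$. An answer for the budget $\rho+1$ satisfies
$$V(\rho)-1\le A\le V(\rho+\theta\Delta^c+5)+1 .$$
As $\Delta\to\infty$ and $\Delta^c/\Delta\to1$, it distinguishes (a) from (b). ∎

### 4.2 A total variation budget

We now drop Assumption 1 and use the model of [4] as stated there. Each artificial sample has the same nominal mass as a real one, and $\tilde c(p,\hat p)=\|p-\hat p\|_1$, as in the experiments of that paper. The objective is a maximum of affine functions, a case covered by [4, Theorem 2].

**Theorem 3 (Inapproximability).** *Fix $\rho\in(0,2]$ and $\eta\in(0,1)$, and let $\varepsilon\ge0$ be arbitrary. Take $m=2$ and the simple order on every item. For $f:[0,1]^d\to[0,1]$ given as a maximum of at most $d+1$ affine functions, it is NP-hard to approximate the worst-case expectation within a factor $d^{1-\eta}$, even with one sample.*

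*Proof.* Take a graph with $n\ge2$ nodes and independence number $\alpha$. Put $b=\lceil\log_2n\rceil$ and $k=2^b$. Give each node $j$ a block $B_j$ of $b$ items, so that $d=nb$. Let $B'_j$ be the union of the blocks of its neighbors, and define
$$f(\xi)=\max\Big\{0,\ \max_j\Big(1-\sum_{l\in B_j}(2-2\xi_l)-\sum_{l\in B'_j}2\xi_l\Big)\Big\}.$$
Index the cells by $\{0,1\}^d$, with $0$ for the lower interval. Let $E_j$ be the set of cells that equal 1 throughout $B_j$ and 0 throughout $B'_j$. The maximum of $f$ on a cell is 1 if the cell is in $E=\bigcup_jE_j$, and 0 otherwise.

Place the sample in the all-zero cell, where $f=0$. Every other cell has one artificial sample at a maximizer of $f$, so $\hat p$ is uniform. For every $\varepsilon$, the worst-case expectation is thus
$$V^{\rm tv}=\max\{p(E):\ p\in\Theta,\ \|p-\hat p\|_1\le\rho\}.$$

Let $E'_j$ be the set of cells that are nonzero somewhere on $B_j$ and zero throughout $B'_j$. Replacing the all-one pattern on $B_j$ by any of the $k-1$ nonzero patterns does not decrease the probability of a cell. Hence $p(E'_j)\ge(k-1)p(E_j)$. The nodes $j$ for which a given cell lies in $E'_j$ form an independent set, so $\sum_jp(E'_j)\le\alpha$. It follows that $V^{\rm tv}\le\alpha/(k-1)\le2\alpha/k$.

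Conversely, let $q\in\Theta$ be uniform on the blocks of a maximum independent set, with all other items equal to 0. Since $\alpha\le k$,
$$q(E)=1-(1-1/k)^\alpha\ge\frac{\alpha}{2k}.$$
The mixture $(1-\rho/2)\hat p+(\rho/2)q$ is feasible, so $V^{\rm tv}\ge\rho\alpha/(4k)$.

In the two cases of Fact 1, we have $\alpha\ge n^{1-\delta}$ and $\alpha\le n^\delta$, respectively. The corresponding values differ by a factor of at least $\rho n^{1-2\delta}/8$. For $2\delta<\eta$ and large $n$, this exceeds $d^{1-\eta}$. ∎

## 5 Conclusions

Order cone constraints lead to programs of polynomial size in the number of cells, but order information about every coordinate involves exponentially many cells. For separable objectives and a transport budget on the cell probabilities, we have identified the cost of avoiding this growth. An additional budget of $\sigma\sqrt{2d\ln N}+\frac13\ln N$ suffices, and for $m\ge3$ and $\sigma>0$ no smaller constant multiple does, unless P = NP.

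The lower bounds concern worst-case samples and the evaluation of a given decision. They leave open the threshold for randomly drawn samples and for $m=2$, as well as the best exponent of $N$ in Corollary 2.
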